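\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Nc{\mathcal{N}}
\def\Kc{\mathcal{K}}
\def\Ec{\mathcal{E}}
\def\Dc{\mathcal{D}}
\def\Bc{\mathcal{B}}
\def\eps{\varepsilon}
\def\vv{\mathbf{v}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{When Can a Relaxed Control Split a Particle?\\ A Dini Threshold for Controlled Branching Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

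\begin{document}
\maketitle

\begin{abstract}
The relaxed formulation of a control problem for branching diffusions is a martingale problem on finite measures, while the population it describes is a counting measure. We ask whether a controller who can switch off the noise can make the state leave the counting measures. This can happen even without drift, because a diffusing particle can push a fraction of a resting one by colliding with it. We obtain a complete criterion for isotropic models whose coefficients are continuous functions of the action alone, with a compact action set. Particles can be split if and only if some noiseless action has zero death rate and, in addition, some noiseless action has non-zero drift or $\int_0^1\kappa_*(r)\,dr/r<\infty$. Here $\kappa_*(r)$ is the least share of the trace lying outside the top eigenvalue, among averaged covariances of trace at least $r$. For measurable interacting coefficients, with bounded volatility, branching rate and mean offspring, we prove that splitting is impossible when a local form of this integral diverges and noiseless trajectories are forward unique. We also give an example, satisfying Filippov's condition, in which splitting and reassembling a particle beats every strong control.
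\end{abstract}

\noindent{\small\textbf{MSC Classification---} 93E20, 60J80, 60G57, 60J55, 60H15.}

\noindent{\small\textbf{Keywords---} Relaxed control, branching diffusion processes, martingale problem, Dean--Kawasaki equation, collision local time.}

\section{Introduction}

This paper concerns the state space of a relaxed control problem. A controlled branching diffusion is a finite population whose members move, reproduce and die at controlled rates \citep{Cl}. The compactness method of \citet{ENJ} and \citet{HL} replaces such dynamics by a martingale problem. \citet{CRT} do this while keeping the labels of the particles. \citet{Oc} removes the labels: the state is a finite measure $X_s$, and a relaxed control is a kernel $\bar\alpha_s(x,da)$ that attaches a law of actions to each position. The coefficients and costs there are given on counting measures, but the path space contains measures with arbitrary masses. We therefore ask: \emph{can a relaxed control split a particle?}

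Without control and branching, the martingale problem is that of the Dean--Kawasaki equation, and the known answers are negative. \citet{KLR1} proved that its only solutions are empirical measures of independent particles. This rigidity was extended to smooth interactions by \citet{KLR2} and to infinite mass by \citet{KM}. The closest result to ours is Theorem 3.5 of \citet{MRZ}, which allows degenerate, non-reversible diffusions under regularity assumptions on the semigroup and the interaction. These proofs rest on duality with a fixed semigroup, which is unavailable when the volatility is controlled. Solutions with fractional masses are known when the generator is modified by a singular drift \citep{KR,DS}. Here the generator is left unchanged.

Call an action \emph{silent} if its volatility is zero. There are two ways of splitting a particle. The first is a \emph{fork}: two halves use silent actions with different drifts. The second needs no drift. Suppose that particles on the line may either diffuse or rest. Let $W$ be a Brownian motion with running maximum $W^*$, and set
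\begin{equation}\label{eq:intro}
X_s=\delta_{W_s-\frac13W^*_s}+\tfrac12\,\delta_{\frac23W^*_s}+\tfrac12\,\delta_0 .
\end{equation}
This is a relaxed control started from $2\delta_0$. The first atom pushes the second when they meet, and recoils. Momentum is conserved, so no test function detects the push. In the same way, one Brownian particle can grind a resting one into Lebesgue measure on $[0,1]$ (Proposition \ref{prop:grind}).

Our main result, Theorem \ref{thm:class}, decides exactly when splitting is possible for isotropic models whose coefficients depend continuously on a compact set of actions and on nothing else. In the absence of drift and deaths, and when a silent action exists, the criterion is the convergence of a Dini integral that measures how close small covariances come to having rank one. Particles that may either diffuse isotropically or rest can thus be split in dimension one, but not in higher dimension. In the plane, for noises whose covariance has eigenvalues $r$ and $r|\log r|^{-p}$, with $r$ small and the orientation free, splitting is possible exactly when $p>1$. To our knowledge, neither the collision mechanism nor this threshold has been observed for this martingale problem.

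The impossibility half holds much more generally. Theorem \ref{thm:rigid} allows measurable interacting coefficients with bounded volatility, branching rate and mean offspring. It excludes splitting under a local Dini condition and forward uniqueness of silent trajectories. Its main ingredient is Proposition \ref{prop:transport}: under the Dini condition, the \emph{fractional part} of $X$ solves a first-order continuity equation as long as the number of whole particles is constant. The difficulty is that the fractional part is a discontinuous function of the measure, so It\^o's formula does not apply to it. Splitting also affects values. In Example \ref{ex:gap}, a particle is split and reassembled before the horizon, and the resulting cost is lower than that of any strong control.

We borrow several ideas. Sharing a collision local time unequally between two particles is the principle of the asymmetric collisions of \citet{KPS}. Planar semimartingales with a singular drift at one point are studied by \citet{IKPY}. Comparing the trace of a covariance with its radial part goes back to the effective dimension of \citet{MS}. The critical dimension is two for hitting a point, whereas it is one in our problem.

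Section \ref{sec:setting} contains the model and the assumptions. Section \ref{sec:rigid} proves the rigidity results. Section \ref{sec:split} constructs controls that split particles and proves the classification. Two standard lemmas are proved in the appendix.

\section{Setting}\label{sec:setting}

\subsection{Notation}

\paragraph{Finite measures.}
Let $M(\R^d)$ be the space of finite positive measures, with the topology of convergence against bounded continuous functions. Let $\Nc$ be the closed subset of finite sums of unit Dirac masses. The \emph{integer part} of $\mu$ and its \emph{number of whole particles} are
\[
\lfloor\mu\rfloor:=\sum_x\lfloor\mu(\{x\})\rfloor\,\delta_x,\qquad n(\mu):=\langle1,\lfloor\mu\rfloor\rangle .
\]
The \emph{fractional part} $\mu-\lfloor\mu\rfloor$ has no atom of mass $\geq1$. If $\mu_j\to\mu$, the measures $\lfloor\mu_j\rfloor$ are tight, and each limit point is a counting measure below $\mu$, hence below $\lfloor\mu\rfloor$. Therefore
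\begin{equation}\label{eq:usc}
n\text{ is upper semicontinuous, and }\lfloor\cdot\rfloor\text{ is continuous on each set }\{n=k\}.
\end{equation}

\paragraph{Matrices and cut-offs.}
We write $\|c\|$ for the operator norm and $c:c'=\tr(c^\top c')$. The ball $B(x,r)$ is closed. We fix a smooth radial function $\chi:\R^d\to[0,1]$, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$.

\subsection{Relaxed controls}

Fix $T>0$ and a closed subset $A$ of a Euclidean space. The model consists of a drift $b$, a volatility $\sigma$, a branching rate $\gamma$ and an offspring law $(p_k)_{k\ge0}$. We put $c:=\sigma\sigma^\top$ and $q_k:=\gamma p_k$, so that $q_0$ is the death rate. The following assumption is in force throughout.
\begin{itemize}
\item[\textbf{H1}] The coefficients are Borel functions on $\R^d\times M(\R^d)\times A$, and $\sigma$, $\gamma$, $\sum_kkp_k$ are bounded.
\end{itemize}
For $F\in C^2_b(\R)$, $\varphi\in C^2_b(\R^d)$ and $z=\langle\varphi,\mu\rangle$, set $F_\varphi(\mu):=F(z)$ and
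\[
\mathcal LF_\varphi(x,\mu,a):=F'(z)\big(b\cdot D\varphi+\tfrac12c:D^2\varphi\big)+\tfrac12F''(z)\,D\varphi^\top cD\varphi+\sum_kq_k\big(F(z+(k-1)\varphi(x))-F(z)\big).
\]

\begin{definition}\label{def:relaxed}
A \emph{relaxed control} from $(t,\lambda)\in[0,T]\times M(\R^d)$ consists of a filtered probability space satisfying the usual conditions, an adapted c\`adl\`ag $M(\R^d)$-valued process $(X_s)_{t\le s\le T}$ with $X_t=\lambda$, and a predictable probability kernel $\bar\alpha_s(x,da)$. We require that $|b(x,X_s,a)|$ be a.s.\ integrable for $\bar\alpha_s(x,da)X_s(dx)ds$, and that
\begin{equation}\label{eq:mp}
F_\varphi(X_s)-\int_t^s\!\!\int\mathcal LF_\varphi(x,X_u,a)\,\bar\alpha_u(x,da)X_u(dx)\,du
\end{equation}
be a local martingale for all $F$ and $\varphi$. The model is \emph{rigid} if, for every relaxed control with $\lambda\in\Nc$, almost surely $X_s\in\Nc$ for all $s\in[t,T]$. Otherwise we say that \emph{particles can be split}.
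\end{definition}

This is Definition 3.1 of \citet{Oc} with weaker integrability requirements. Our rigidity results therefore apply to that definition, for any extension of the coefficients from $\Nc$ to $M(\R^d)$ that keeps the bounds assumed there. In all our examples of splitting, the coefficients do not depend on the measure, so no extension is involved.

We write $b_s(x)$, $c_s(x)$, $q_{k,s}(x)$ for the averages of $b,c,q_k$ at $(x,X_{s-},\cdot)$ under $\bar\alpha_s(x,\cdot)$, and $L_s\varphi:=b_s\cdot D\varphi+\frac12c_s:D^2\varphi$.

\paragraph{Silent actions.}
An action $a$ is \emph{silent} at $(x,\mu)$ if $\sigma(x,\mu,a)=0$. Let $S(\mu)$ be the set of $x$ at which a silent action exists, and put
\[
\Gamma(x,\mu):=\conv\{b(x,\mu,a):a\text{ silent at }(x,\mu)\},\qquad \Kc(x,\mu):=\conv\{c(x,\mu,a):a\in A\}.
\]
In finite dimension, a barycentre lies in the convex hull of any set carrying the measure. Thus $c_s(x)\in\Kc(x,X_{s-})$. We shall consider two assumptions.
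\begin{itemize}
\item[\textbf{H2}] There are $r_0\in(0,1]$ and a non-decreasing $\kappa:(0,r_0]\to[0,1]$ with $\int_0^{r_0}\kappa(r)\,dr/r=\infty$ such that
\[
\tr c-\|c\|\ge\kappa(r)\tr c\qquad\text{whenever } r\le r_0,\quad c\in\Kc(x,\mu),\quad \dist(x,S(\mu))\le r\le\tr c .
\]
\item[\textbf{H3}] For every continuous curve $(\mu_s)_{t_1\le s\le t_2}$ and every $x$, the inclusion $\dot\xi_s\in\Gamma(\xi_s,\mu_s)$ a.e., with $\xi_{t_1}=x$, has at most one absolutely continuous solution.
\end{itemize}

\begin{remark}
Assumption H2 holds if $\sigma$ does not depend on $a$ and is Lipschitz in $x$, uniformly in $\mu$. Indeed, $\tr c\le C\dist(x,S(\mu))^2$ in that case, so the condition is empty for small $r_0$. It also holds if $\|c\|\le(1-\eta)\tr c$ for all actions and some $\eta>0$, since this inequality passes to convex combinations. Assumption H3 holds if all silent actions have the same drift $b_0(x,\mu)$, Lipschitz in $x$ uniformly in $\mu$.
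\end{remark}

\section{Rigidity of the relaxed formulation}\label{sec:rigid}

\subsection{Dynamics between branching times}

\begin{lemma}\label{lem:decomp}
A relaxed control has a.s.\ finitely many jumps, each of the form $\Delta X_s=(k-1)\delta_x$ with $k\ne1$. The point process of the triples $(s,x,k)$ has compensator $q_{k,s}(x)X_s(dx)ds$. For $\varphi\in C^2_b(\R^d)$,
\begin{equation}\label{eq:decomp}
\langle\varphi,X_s\rangle=\langle\varphi,\lambda\rangle+\int_t^s\langle L_u\varphi,X_u\rangle du+M^\varphi_s+\sum_{t<u\le s}\langle\varphi,\Delta X_u\rangle,
\end{equation}
where $M^\varphi$ is a continuous local martingale with $d[M^\varphi]_s=\langle D\varphi^\top c_sD\varphi,X_s\rangle ds$.
\end{lemma}

\paragraph{Localization.}
Let $\tau\le\tau'$ be consecutive terms of the sequence formed by $t$, the jump times and $T$, and let $N\ge1$. Shift time by $\tau$. Let $\zeta$ be the minimum of $\tau'-\tau$ and the time at which $\int\langle|b_s|,X_s\rangle ds$ reaches $N$. From $\zeta$ on, freeze $X$ at its left limit and set $b_s=c_s=0$. On the event $\{\langle1,X_\tau\rangle>N\}$, replace $X$ and $\zeta$ by $0$. We call the result a \emph{piece}, and still denote it by $(X_s)_{0\le s\le T}$.

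A piece is continuous, has constant mass at most $N$, and satisfies \eqref{eq:decomp} without jumps. Moreover $\int_0^T\langle|b_s|+\tr c_s,X_s\rangle ds$ is bounded by a constant. Countably many pieces cover all the intervals between jumps. We write
\[
I_s:=\lfloor X_s\rfloor,\qquad R_s:=X_s-I_s .
\]

Let $\Dc$ be the class of functionals
\[
F(\mu)=\int f_y\big(\langle\phi_{y,1},\mu\rangle,\dots,\langle\phi_{y,l},\mu\rangle\big)\,\varrho(dy),
\]
where $\varrho$ is a finite signed measure on a parameter space, and $f_y,\phi_{y,j}$ are measurable in $y$ and uniformly bounded in $C_b^2$. We denote linear functional derivatives by $F'(\mu,x)$ and $F''(\mu,x,x')$.

\begin{lemma}\label{lem:ito}
Let $X$ be a piece, and let $F$ be a smooth function of finitely many elements of $\Dc$. Then $F(X)$ is a continuous semimartingale with drift density
\[
\langle L_sF'(X_s,\cdot),X_s\rangle+\frac12\int c_s(x):D_xD_{x'}F''(X_s,x,x)\,X_s(dx).
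\]
Its martingale part is square integrable, with bracket density $\langle (DF')^\top c_s\,DF',X_s\rangle$.
\end{lemma}

Let $\phi\in C_b^\infty$, let $g\in C_c^\infty$ be even, and put $f(x,y)=\phi(x)\phi(y)g(x-y)$. The functional $\langle f,\mu\otimes\mu\rangle$ belongs to $\Dc$ on measures of mass at most $N$. To see this, write $g$ as a Fourier integral, expand $\cos\xi\cdot(x-y)$, and normalize the resulting test functions by $1+|\xi|^2$. By Lemma \ref{lem:ito}, $\langle f,X_s\otimes X_s\rangle$ has drift density
\begin{equation}\label{eq:pair}
2\iint L_sf(\cdot,y)(x)\,X_s(dx)X_s(dy)+\int c_s(x):D_xD_yf(x,x)\,X_s(dx),
\end{equation}
and its bracket is at most $C\|Df\|_\infty^2$.

\begin{lemma}\label{lem:unit}
For a piece and a.e.\ $(s,\omega)$, we have $X_s(\{x\})=1$ for $X_s$-a.e.\ $x$ such that $c_s(x)\neq0$. Consequently, for a.e.\ $s<\zeta$ and $R_s$-a.e.\ $y$, the law $\bar\alpha_s(y,\cdot)$ is carried by silent actions, and
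\begin{equation}\label{eq:silent}
y\in S(X_s),\qquad b_s(y)\in\Gamma(y,X_s).
\end{equation}
\end{lemma}

\begin{proof}
Take $g(z)=|z|^2\chi(z/\eps)$. As $\eps\to0$, $f$ and $Df$ tend to zero uniformly, and $D_x^2f\to2\phi^2(x)\mathbf 1_{x=y}\mathrm{Id}$ boundedly. Also $D_xD_yf(x,x)=-2\phi^2(x)\mathrm{Id}$. Passing to the limit in the semimartingale decomposition gives
\[
\int_0^s\!\!\int\phi^2(x)\tr c_u(x)\big(X_u(\{x\})-1\big)X_u(dx)\,du=0\qquad\text{for all }s.
\]
A countable family of functions $\phi^2$ determines signed measures, which proves the first claim. The measure $R_s$ does not charge atoms of $X_s$ of mass one. Hence $c_s=0$ $R_s$-a.e., and the second claim follows.
\end{proof}

\subsection{Collisions with the fractional part}

The next lemma says that diffusing particles accumulate no local time on the fractional part.

\begin{lemma}\label{lem:coll}
Suppose H2 holds. For a piece, define
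\[
\ell(\eps):=\frac1\eps\,\E\int_0^T\!\!\iint_{0<|x-y|\le\eps}\tr c_s(x)\,X_s(dx)R_s(dy)\,ds .
\]
Then $\liminf_{\eps\downarrow0}\ell(\eps)=0$.
\end{lemma}

\begin{proof}
Use \eqref{eq:pair} with $\phi=1$ and $g(z)=\chi(z)\sqrt{\eps^2+|z|^2}$, where $\eps\le1$. The terms on the diagonal add up to $\int c_s:D^2g(0)\,(X_s(\{x\})-1)X_s(dx)$, which vanishes by Lemma \ref{lem:unit}. The functions $g$, $Dg$ and $\mathbf 1_{|z|>1}D^2g$ are bounded uniformly in $\eps$. For $|z|\le1$,
\[
c:D^2g(z)\ge\frac{\eps^2\tr c+|z|^2(\tr c-\|c\|)}{(\eps^2+|z|^2)^{3/2}} .
\]
Take expectations. The first term in the numerator gives $\sup_{\eps\le1}\ell(\eps)\le C$. The second gives, by Fatou's lemma,
\begin{equation}\label{eq:transverse}
\E\int_0^T\!\!\iint_{0<|x-y|\le1}\frac{\tr c_s(x)-\|c_s(x)\|}{|x-y|}\,X_s(dx)X_s(dy)\,ds<\infty .
\end{equation}

Define $u_j$ as $\ell(2^{-j})$, but with the integral restricted to $2^{-j-1}<|x-y|\le2^{-j}$. Then $u_j\le C$ and $\ell(2^{-j})=\sum_{i\ge0}2^{-i}u_{j+i}$. On this annulus, \eqref{eq:silent} gives $\dist(x,S(X_s))\le2^{-j}$. For $2^{-j}\le r_0$, either $\tr c_s(x)<2^{-j}$ or H2 applies. In both cases,
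\[
\kappa(2^{-j})\,2^j\tr c_s(x)\le1+\frac{\tr c_s(x)-\|c_s(x)\|}{|x-y|}.
\]
The annuli are disjoint, so \eqref{eq:transverse} yields $\sum_j\kappa(2^{-j})u_j<\infty$. Fix $m$. Since $\kappa$ is non-decreasing,
\[
\sum_j\kappa(2^{-j-m})(u_j+\dots+u_{j+m})<\infty,\qquad\text{while}\qquad\sum_j\kappa(2^{-j-m})=\infty .
\]
Thus $\liminf_j(u_j+\dots+u_{j+m})=0$, and $\liminf_j\ell(2^{-j})\le C2^{-m}$. Let $m\to\infty$.
\end{proof}

\subsection{Transport of the fractional part}

\begin{proposition}\label{prop:transport}
Suppose H1--H2 hold, and let $X$ be a piece. Almost surely, on every interval $[t_1,t_2]$ on which $n(X_s)$ is constant, $R$ is continuous and
\begin{equation}\label{eq:CE}
\langle\varphi,R_{t_2}\rangle-\langle\varphi,R_{t_1}\rangle=\int_{t_1}^{t_2}\langle b_s\cdot D\varphi,R_s\rangle\,ds\qquad\text{for all }\varphi\in C_c^\infty(\R^d).
\end{equation}
\end{proposition}

\begin{proof}
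Continuity follows from \eqref{eq:usc}. It is therefore enough to prove \eqref{eq:CE} for fixed $\varphi,t_1,t_2$, on the event where $n(X_s)=k$ throughout $[t_1,t_2]$. If $k=0$, then $R=X$ and Lemma \ref{lem:unit} gives the result. Let $k\ge1$.

For $\delta\in(0,1)$, let $\Omega_\delta$ be the part of this event on which
\[
\supp I_s\subset B(0,1/\delta),\qquad\sup_xR_s(B(x,\delta))\le1-\delta\qquad\text{for all }s\in[t_1,t_2].
\]
These sets exhaust the event as $\delta\downarrow0$. Indeed, if $R_{s_j}(B(x_j,1/j))>1-1/j$ for all $j$, then tightness and continuity produce an atom of mass $\ge1$ in some $R_s$. We fix $\delta$ and work on $\Omega_\delta$. Constants $C$ may depend on $k,N,\delta,\varphi$, but not on $\eps$.

\emph{Step 1: a smooth substitute for $\langle\varphi,R\rangle$.}
Let $\eps>0$ be such that $\rho:=8k\eps\le\delta/2$. For $y\in(\R^d)^k$, call \emph{blocks} the connected components $J\subset\{1,\dots,k\}$ of the relation $|y_i-y_j|\le8\eps$. Let $\bar y_J$ be the barycentre of a block, and put
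\[
U_J:=\bigcup_{i\in J}B(y_i,2\eps),\qquad\chi_J^r(x):=1-\prod_{i\in J}\Big(1-\chi\Big(\frac{x-y_i}r\Big)\Big).
\]
Then $\chi_J^\eps$ is supported in $U_J$, and $\chi_J^{2\eps}=1$ on $U_J$. The supports of the $\chi_J^{2\eps}$ are disjoint and have diameter at most $\rho$. Fix a smooth $\theta:\R\to[0,1]$, equal to $0$ on $(-\infty,-\delta]$ and to $1$ on $[0,\infty)$. Define
\[
w(y,\mu):=\prod_J\theta\big(\langle\chi_J^\eps,\mu\rangle-|J|\big),\qquad\psi_y:=\sum_J\chi_J^{2\eps}\,\big(\varphi-\varphi(\bar y_J)\big).
\]
We have $\|D^j\psi_y\|_\infty\le C\eps^{1-j}$ for $j=0,1,2$, and $\varphi-\psi_y=\varphi(\bar y_J)$ on $U_J$.

Call a pair $(I,R)$ \emph{good} if $I\in\Nc$ has mass $k$, and $R$ is a positive measure of mass at most $N$ that gives mass at most $1-\delta$ to every set of diameter at most $\delta/2$. Let $(I,R)$ be good and $\mu=I+R$.
\begin{enumerate}[(a)]
\item If $w(y,\mu)>0$, then $I(U_J)>|J|-\delta-(1-\delta)$, so $I(U_J)\ge|J|$. Summing over the blocks shows that $I(U_J)=|J|$ for every $J$, and that $I$ is carried by $\bigcup_JU_J$. In particular, the support of each $\chi_J^{2\eps}$ lies within $\rho$ of a point of $\supp I$.
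\item If $I=\sum_i\delta_{z_i}$ and $|y_i-z_i|\le\eps$ for all $i$, then $w(y,\mu)=1$. Hence $\int w(y,\mu)dy\ge|B(0,\eps)|^k$.
\end{enumerate}
Set
\[
F_\eps(\mu):=\frac{\int w(y,\mu)\big(\langle\varphi-\psi_y,\mu\rangle-\sum_J|J|\varphi(\bar y_J)\big)dy}{\int w(y,\mu)\,dy},
\]
where both integrals are over $B(0,2+1/\delta)^k$. We replace the reciprocal of the denominator by a smooth function that agrees with it above $\frac12|B(0,\eps)|^k$. Then Lemma \ref{lem:ito} applies to $F_\eps$. By (a) and (b), for good pairs with $\supp I\subset B(0,1+1/\delta)$,
\begin{equation}\label{eq:FE}
F_\eps(I+R)=\langle\varphi,R\rangle-\Ec(I,R),\qquad\Ec(I,R):=\frac{\int w(y,I+R)\langle\psi_y,R\rangle\,dy}{\int w(y,I+R)\,dy}.
\end{equation}
The integrals in $\Ec$ may be taken over all of $(\R^d)^k$, and $|\Ec|\le C\eps$.

\emph{Step 2: derivatives of the error.}
Fix $s\in[t_1,t_2]$ and write $(I,R,\mu)=(I_s,R_s,X_s)$. For a bounded Borel vector field $\vv$, let a superscript $h$ denote the image of a measure under $x\mapsto x+h\vv(x)$. Let $\partial_\vv^j$ denote the $j$-th derivative in $h$ at $0$. If $|h|\,\|\vv\|_\infty\le\rho/4$, then $(I^h,R^h)$ is good and \eqref{eq:FE} applies to it.

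Call \emph{clusters} the connected components $G$ of $\supp I$ for the relation $|z-z'|\le5\rho$. Let $V_G$ be the closed $2\rho$-neighbourhood of $G$, and let $I_G,R_G,\mu_G$ be the restrictions to $V_G$. The sets $V_G$ have diameter at most $5k\rho$ and are more than $\rho$ apart.

Suppose $w(y,\mu^h)>0$. By (a), each block lies, together with the support of its cut-offs, within $5\rho/4$ of one cluster $G$. It therefore sees only $\mu^h_G$. Moreover, exactly $k_G:=I(G)$ of the points $y_i$ lie in $V_G$. Up to the choice of these indices, $w(y,\mu^h)$ is thus the product of the weights associated with the pairs $(I_G^h,R_G^h)$, and $\langle\psi_y,R^h\rangle$ is the corresponding sum. It follows that
\[
\Ec(I^h,R^h)=\sum_G\Ec(I_G^h,R_G^h),
\]
where the term of index $G$ is defined with $k_G$ in place of $k$.

In that term, $y$ ranges over $V_G^{k_G}$, which has volume at most $C\eps^{dk_G}$. The denominator is at least $C^{-1}\eps^{dk_G}$. We also have
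\[
|\partial_\vv w|\le C\eps^{-1}\langle|\vv|,\mu_G\rangle,\qquad|\langle\psi_y,R_G\rangle|\le C\eps R(V_G),\qquad|\partial_\vv\langle\psi_y,R_G\rangle|\le C\langle|\vv|,\mu_G\rangle .
\]
The quotient rule gives
\begin{equation}\label{eq:first}
|\partial_\vv\Ec(I_G,R_G)|\le C\langle|\vv|,\mu_G\rangle .
\end{equation}
The derivative is linear in $\vv$, so it extends, with this bound, to $\vv\in L^1(\mu)$.

Next let $\vv=e\mathbf 1_{\{z\}}$, where $\mu(\{z\})=1$. Then $R^h=R$, only the cluster of $z$ moves, and $|\partial^j_\vv w|\le C\eps^{-j}|e|^j$. Hence
\begin{equation}\label{eq:second}
|\partial_\vv^j\Ec(I,R)|\le C\eps^{1-j}|e|^j\,R(B(z,5k\rho)),\qquad j=1,2 .
\end{equation}

Finally let $\vv\equiv e$ be constant. Translating $(I_G,R_G)$ by $he$ has the same effect on $\Ec$ as replacing $\varphi$ by $\varphi(\cdot+he)$. Since $\Ec$ is linear in $\varphi$, we get $|\partial_e\Ec(I_G,R_G)|\le C\eps|e|$. For small $\eps$, every cluster is a single point $z$. Writing $\vv=\vv(z)+(\vv-\vv(z))$ on its neighbourhood and using \eqref{eq:first}, we obtain, for every $\vv\in L^1(\mu)$,
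\begin{equation}\label{eq:drift}
|\partial_\vv\Ec(I,R)|\le C\sum_{z\in\supp I}\Big(\eps|\vv(z)|+\int_{B(z,2\rho)}|\vv-\vv(z)|\,d\mu\Big)\xrightarrow[\eps\to0]{}0 .
\end{equation}

\emph{Step 3: It\^o's formula.}
By Lemma \ref{lem:unit}, $c_sX_s=\sum_zc_s(z)\delta_z$, the sum running over atoms of mass one. Write $c_s(z)=\sum_le_{z,l}e_{z,l}^\top$ and $\vv_{z,l}:=e_{z,l}\mathbf 1_{\{z\}}$. By the chain rule, the drift and bracket densities of Lemma \ref{lem:ito} are
\[
\partial_{b_s}F_\eps+\frac12\sum_{z,l}\partial^2_{\vv_{z,l}}F_\eps\qquad\text{and}\qquad\sum_{z,l}\big(\partial_{\vv_{z,l}}F_\eps\big)^2 .
\]
Substitute \eqref{eq:FE}. The term $\langle\varphi,R\rangle$ contributes $\langle b_s\cdot D\varphi,R_s\rangle$ to the first-order drift, and nothing else. It remains to check that the contributions of $\Ec$ over $[t_1,t_2]$ vanish on $\Omega_\delta$.

The integral of $\partial_{b_s}\Ec$ tends to zero by \eqref{eq:first}, \eqref{eq:drift} and dominated convergence. Since $R_s(\{z\})=0$ at atoms of mass one, \eqref{eq:second} bounds the second-order term in $L^1(\Omega_\delta)$ by $C\ell(40k^2\eps)$. It bounds the increment of the bracket by $C\eps\,\ell(40k^2\eps)$ in the same norm. By Lemma \ref{lem:coll}, both tend to zero along some sequence $\eps\to0$. Any continuous local martingale $M$ with $M_0=0$ satisfies $\P(|M_s|>\eta,\ [M]_s\le\eta')\le\eta'/\eta^2$. The martingale increment therefore tends to zero in probability on $\Omega_\delta$. As $|F_\eps(X_s)-\langle\varphi,R_s\rangle|\le C\eps$, we obtain \eqref{eq:CE}.
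\end{proof}

\subsection{Rigidity theorems}

We use the superposition principle in the following form \citep[Theorem 3.4]{AC}. Let $(R_s)$ be a continuous curve of finite positive measures solving $\partial_sR+\operatorname{div}(b_sR)=0$, with $b$ Borel and $\int\langle|b_s|,R_s\rangle ds<\infty$. Then there is a finite measure, carried by absolutely continuous solutions of $\dot\xi_s=b_s(\xi_s)$, whose time marginals are the $R_s$.

\begin{theorem}\label{thm:rigid}
Suppose H1--H3 hold. For every relaxed control, from any initial measure, $n(X_s)$ is a.s.\ non-decreasing between consecutive jump times. In particular, the model is rigid.
\end{theorem}

\begin{proof}
Consider a piece, and fix $\omega$ for which Lemma \ref{lem:unit} and Proposition \ref{prop:transport} hold. Suppose that $n(X_{t_2})<n(X_{t_1})$ for some $t_1<t_2\le\zeta$. Decreasing $t_2$, we may assume that $k:=n(X_{t_2})$ is the minimum of $n(X_s)$ on $[t_1,t_2]$. By upper semicontinuity, there is a last time $t_*\in[t_1,t_2)$ with $n(X_{t_*})>k$. Then $n(X_s)=k$ on $(t_*,t_2]$.

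By \eqref{eq:CE} and tightness, $R_s$ has a limit $R_+$ as $s\downarrow t_*$. Hence $I_s$ converges to $I_+:=X_{t_*}-R_+$, a counting measure of mass $k$. Since $I_+\le\lfloor X_{t_*}\rfloor$ and the latter has larger mass, $R_+(\{x\})\ge1$ for some $x$.

Apply the superposition principle on $[t_*,t_2]$, with initial value $R_+$. By \eqref{eq:silent} and Fubini's theorem, almost every curve solves $\dot\xi_s\in\Gamma(\xi_s,X_s)$. The curves starting at $x$ have total mass at least one, and they coincide by H3. Thus $R_{t_2}$ has an atom of mass at least one, which is impossible.

This proves the first claim. Mass is constant between jumps, and $\mu\in\Nc$ exactly when $n(\mu)=\langle1,\mu\rangle$. So $\Nc$ is preserved between jumps. It is closed, and it is preserved at jumps by Lemma \ref{lem:decomp}.
\end{proof}

Deaths give a second, independent reason for rigidity.

\begin{proposition}\label{prop:death}
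Suppose H1 holds and $q_0(x,\mu,a)>0$ whenever $a$ is silent at $(x,\mu)$. Then the model is rigid.
\end{proposition}

\begin{proof}
We may assume $t<T$. For an open ball $O$ with rational centre and radius, and an integer $j\ge0$, consider the open set
\[
\Bc_j:=\{\mu:\ j<\mu(O),\ \mu(\bar O)<j+1\}.
\]
Every $\mu\notin\Nc$ belongs to one of these sets: take a small ball around a point of the support of its fractional part. We fix $O$ and show by induction on $j$ that $X$ a.s.\ never visits $\Bc_j$.

A death in $O$ at a time when $X_{s-}\in\Bc_j$ would create a negative mass if $j=0$, and would lead to $\Bc_{j-1}$ otherwise. So a.s.\ there is no such death, and the compensator vanishes:
\[
\int_t^T\mathbf 1_{\{X_s\in\Bc_j\}}\int_Oq_{0,s}(x)X_s(dx)\,ds=0 .
\]
If $X_s\in\Bc_j$, then $R_s(O)>0$. By Lemma \ref{lem:unit} and the hypothesis, $q_{0,s}>0$ $R_s$-a.e., for a.e.\ $s$. Hence $X_s\notin\Bc_j$ for a.e.\ $s$. This extends to all $s$, because $\Bc_j$ is open, $X$ is right-continuous, and $X_T=X_{T-}$ a.s.
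\end{proof}

\section{Splitting of particles}\label{sec:split}

In this section $A$ is compact and the coefficients are bounded. The processes we construct have a.s.\ bounded support on $[t,T]$ and an integrable maximal mass. Thus \eqref{eq:mp} is a true martingale, and they are also relaxed controls in the sense of \citet{Oc}.

\subsection{Forks}

\begin{proposition}\label{prop:fork}
Suppose H1 holds and $A$ is compact. Suppose that the coefficients are continuous and do not depend on the measure, that $b$ and $\sigma$ are bounded and Lipschitz in $x$ uniformly in $a$, and that $q_0=0$ for silent actions. If H3 fails, then particles can be split. Hence, if H2 also holds, the model is rigid if and only if H3 holds.
\end{proposition}

\begin{proof}
Take two distinct solutions $\xi^\pm$ of the inclusion with the same starting point. Restart them at the last time they agree before some time of disagreement, then shorten and shift the interval. We may thus assume that they are defined on $[t,T]$, with $\xi_t^+=\xi_t^-$ and $\xi_T^+\ne\xi_T^-$. By Filippov's selection lemma, $\dot\xi^\pm_s=\int b(\xi_s^\pm,a)\pi_s^\pm(da)$ for measurable families of laws $\pi^\pm_s$ carried by silent actions.

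Place a mass $\frac12$ on each curve. For $k\ge2$, add $k-1$ whole particles at $\xi_s^\pm$ at the times of independent Poisson processes of rate $\frac12\int q_k(\xi^\pm_s,a)\pi_s^\pm(da)$. Let these particles start independent branching diffusions that use a fixed action $a_0$. Let $X_s$ be the resulting measure. Let $\bar\alpha_s(x,\cdot)$ be the mass-weighted average of the laws of actions used at $x$ just before time $s$. The integral in \eqref{eq:mp} is linear in $\bar\alpha_s(x,da)X_s(dx)$, so It\^o's formula shows that this is a relaxed control. The mass $X_T(\{\xi_T^+\})$ is not an integer. The last claim follows from Theorem \ref{thm:rigid}.
\end{proof}

\begin{example}[Splitting and reassembling]\label{ex:gap}
Take $d=1$, $A=[-1,1]$, $b=a$, $\sigma=0$, $p_2=1$ and $\gamma(x)=(|x|-1)^+\wedge1$. Let $T=5/2$ and start from $\delta_0$ at time $0$. There is no running cost, and the terminal cost is
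\[
\Psi(\mu)=-\min\big(\langle\gamma\mathbf 1_{(0,\infty)},\mu\rangle,\ \langle\gamma\mathbf 1_{(-\infty,0)},\mu\rangle\big).
\]
Under a strong control, the first branching, if there is one, occurs after time $1$ at a point with $|x|>1$. The descendants stay within distance $3/2$ of this point. They cannot occupy both $(1,\infty)$ and $(-\infty,-1)$ at time $T$, so the strong value is $0$.

Now use the construction above with $\xi_s^\pm=\pm\min(s,T-s)$ and $a_0=0$. The two halves reunite at time $T$, so $X_T\in\Nc$ a.s. With positive probability both have given birth. The relaxed value is therefore strictly negative.

This model satisfies the three hypotheses of \citet{Oc}, including Filippov's condition, and $\Psi$ is evaluated only on $\Nc$. The equality of values in Theorem 4.1 of that paper thus fails if states outside $\Nc$ are allowed at intermediate times, as they are by its path space. The example does not apply if one adds the constraint $X_s\in\Nc$ to the definition.
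\end{example}

\subsection{Collisions}

\begin{proposition}\label{prop:grind}
Take $d=1$, $A=[0,1]$, $b=\gamma=0$ and $\sigma=a$. Let $\nu$ be a measure on $[0,\bar z]$ of integer mass $m\ge1$, and put $\beta:=\int x\,\nu(dx)$. There is a relaxed control from $(0,(m+1)\delta_0)$, driven by a Brownian motion $W$, such that
\[
X_s=\nu+\delta_{W_s-\beta}\qquad\text{whenever }W_s^*:=\max_{u\le s}W_u\ge\bar z+\beta .
\]
\end{proposition}

\begin{proof}
The map $z\mapsto z+\int(x\wedge z)\nu(dx)$ is an increasing homeomorphism of $[0,\infty)$. Define $Z_s$ and $\Lambda_s$ by
\[
\Lambda_s=\int(x\wedge Z_s)\,\nu(dx),\qquad Z_s+\Lambda_s=W_s^* .
\]
Let $\nu_s$ be the image of $\nu$ under $x\mapsto x\wedge Z_s$. Put $Y:=W-\Lambda$ and $X:=\delta_Y+\nu_\cdot$. We have $d\Lambda_s=\nu((Z_s,\infty))dZ_s$, and therefore $d\langle\varphi,\nu_s\rangle=\varphi'(Z_s)d\Lambda_s$. Since $Y-Z=W-W^*$, the measure $d\Lambda$ is carried by $\{Y=Z\}$. The pushing terms cancel, and
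\[
d\langle\varphi,X_s\rangle=\varphi'(Y_s)dW_s+\tfrac12\varphi''(Y_s)ds .
\]
Use the action $1$ at $Y_s$ and the action $0$ elsewhere. By the occupation formula, for a.e.\ $s$ the point $Y_s$ is neither $Z_s$ nor an atom of $\nu$. Thus $X_s(\{Y_s\})=1$ for a.e.\ $s$, and \eqref{eq:mp} is a martingale. When $W^*_s\ge\bar z+\beta$, we have $Z_s\ge\bar z$, so $\nu_s=\nu$ and $\Lambda_s=\beta$.
\end{proof}

The same computation verifies \eqref{eq:intro}. We now determine when such pushing is possible in any dimension, under the following assumption.
\begin{itemize}
\item[\textbf{H4}] The set $A$ is compact, and the coefficients are continuous functions of $a$ alone. For every $a\in A$ and every orthogonal matrix $O$, there is $a'\in A$ with
\[
b(a')=Ob(a),\qquad c(a')=Oc(a)O^\top,\qquad q_0(a')=q_0(a).
\]
\end{itemize}
The set $\Kc=\conv\{c(a):a\in A\}$ is then compact and invariant under orthogonal conjugation. With the convention $\inf\emptyset=1$, define the non-decreasing function
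\[
\kappa_*(r):=\inf\Big\{1-\frac{\|c\|}{\tr c}\ :\ c\in\Kc,\ \tr c\ge r\Big\},\qquad r>0 .
\]

\begin{lemma}\label{lem:push}
Suppose H4 holds, $0\in\Kc$ and $\int_0^1\kappa_*(r)\,dr/r<\infty$. On some filtered space there are a continuous $\R^d$-valued martingale $M$ and a non-decreasing adapted Lipschitz process $\Lambda$, both starting at $0$, such that
\begin{enumerate}[(i)]
\item $d[M]_s=c_s\,ds$ for a predictable process $c_s\in\Kc$;
\item $d\Lambda$ is carried by $\{s:M_s+\Lambda_se_1=0\}$;
\item $\P(\Lambda_T>0)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: almost radial covariances.}
The hypothesis implies that $\bar r:=\max_\Kc\tr c>0$ and $\kappa_*(0+)=0$. By scaling towards $0$ and rotating, for $0<r<\bar r$,
\[
r\kappa_*(r)=\min\{r-c_{11}:c\in\Kc,\ \tr c=r\}.
\]
This function is convex, so $\kappa_*$ is continuous on $(0,\bar r)$. Average a minimizer over the orthogonal maps fixing $e_1$, and rotate the result. For every unit vector $e$, we obtain
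\[
c(r,e):=r\Big((1-\kappa_*(r))\,ee^\top+\frac{\kappa_*(r)}{d-1}(\mathrm{Id}-ee^\top)\Big)\in\Kc .
\]
If $d=1$, then $\kappa_*(r)=0$ and the second term is absent.

Define $h$ by $h(0)=0$ and
\[
h'(\rho)=1-\int_0^\rho\Big(\frac{2\kappa_*(\sqrt x)}x+\frac4{\sqrt x}\Big)dx .
\]
The integral is finite by the Dini condition. Choose $\rho_0\in(0,\bar r^2)$ such that $h'(\rho_0)\ge\frac12$ and $\kappa_*(\sqrt{\rho_0})\le\frac12$. Put $\hat c(u):=c(\sqrt{|u|\wedge\rho_0},u/|u|)$ and $\hat c(0):=0$. This is a bounded continuous function with values in $\Kc$. For $0<\rho=|u|\le\rho_0$ and $\kappa=\kappa_*(\sqrt\rho)$,
\begin{equation}\label{eq:lyap}
\tfrac12\hat c(u):D^2\big(h(|u|)\big)=\frac{\sqrt\rho}2\Big((1-\kappa)h''(\rho)+\frac\kappa\rho h'(\rho)\Big)\le-1 .
\end{equation}

\emph{Step 2: a push near the origin.}
Let $\beta_j(u):=\chi(ju)$, with $j\ge2/\rho_0$. The equation
\[
dU^j_s=\big((1-\beta_j)\hat c\big)^{1/2}(U^j_s)\,dW_s+\beta_j(U^j_s)\,e_1\,ds,\qquad U^j_0=0,
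\]
has bounded continuous coefficients, hence a weak solution. Write $U^j=M^j+\Lambda^je_1$, where $\Lambda^j=\int_0^\cdot\beta_j(U_s^j)ds$.

Let $\vartheta:[0,\infty)\to[0,1]$ be smooth, zero near $0$ and equal to $1$ on $[1,\infty)$. Set $H_j(u):=\int_0^{|u|}\vartheta(jx)h'(x)dx$. On $B(0,\rho_0)$ this function is $C^2$ and non-negative, with $|DH_j|\le1$. It is at least $\rho_0/4$ on the boundary. The noise vanishes on $B(0,1/j)$, so \eqref{eq:lyap} shows that the drift of $H_j(U^j)$ is at most $-(1-\beta_j)+\beta_j$. If $\tau$ is the first time at which $|U^j|=\rho_0$, it follows that
\[
2\,\E\Lambda_T^j\ge\E\big[H_j(U^j_{\tau\wedge T})+\tau\wedge T\big]\ge\min(T,\rho_0/4).
\]

\emph{Step 3: passage to the limit.}
The processes $[M^j]$ and $\Lambda^j$ are uniformly Lipschitz. Hence $(M^j,[M^j],\Lambda^j)$ converges in law, along a subsequence, to some $(M,Q,\Lambda)$. All moments are uniformly bounded, so $M$ and $MM^\top-Q$ are martingales in the filtration of the limit. The difference quotients of $Q$ lie in the compact convex set $\Kc$, which gives (i). Since $\int_0^T|U^j|d\Lambda^j\le2T/j$, we have $\int_0^T|M+\Lambda e_1|d\Lambda=0$, which is (ii). The lower bound of Step 2 passes to the limit and gives (iii).
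\end{proof}

\subsection{Classification of isotropic models}

\begin{theorem}\label{thm:class}
Suppose H1 and H4 hold. Particles can be split if and only if both of the following conditions hold:
\begin{enumerate}[(i)]
\item some silent action has $q_0=0$;
\item some silent action has $b\neq0$, or $\displaystyle\int_0^1\kappa_*(r)\,\frac{dr}r<\infty$.
\end{enumerate}
If (i) holds and the integral converges, splitting is possible from two particles, using only laws of actions with zero mean drift.
\end{theorem}

\begin{proof}
\emph{Step 1: necessity.}
If (i) fails, Proposition \ref{prop:death} applies. If (ii) fails, then $\Gamma\subset\{0\}$, so H3 holds, and H2 holds with $\kappa=\kappa_*$. Theorem \ref{thm:rigid} applies.

\emph{Step 2: the motion.}
Assume (i) and (ii). Average the action in (i) with its image under $O=-\mathrm{Id}$. This gives a law $\pi^0$ on $A$ with zero mean drift, no noise and no deaths. We first construct a continuous solution $(X^0,\bar\alpha^0)$ of \eqref{eq:mp} with the branching terms deleted. It will satisfy $\P(X^0_T\notin\Nc)>0$, and $\bar\alpha^0_s(x,\cdot)=\pi^0$ whenever $X_s^0(\{x\})<1$.

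If a silent action has drift $b_1\ne0$, take $X^0_s=\frac32(\delta_{sb_1}+\delta_{-sb_1})$. Use this action on the first atom, its image under $-\mathrm{Id}$ on the second, and $\pi^0$ elsewhere.

If the integral converges, take $(M,\Lambda)$ from Lemma \ref{lem:push} and put
\[
Y:=M+\tfrac13\Lambda e_1,\qquad Z:=-\tfrac23\Lambda e_1,\qquad X^0:=\delta_Y+\tfrac12\delta_Z+\tfrac12\delta_0 .
\]
It\^o's formula gives
\[
d\langle\varphi,X^0_s\rangle=D\varphi(Y_s)\cdot dM_s+\tfrac12c_s:D^2\varphi(Y_s)\,ds+\tfrac13\big(\partial_1\varphi(Y_s)-\partial_1\varphi(Z_s)\big)d\Lambda_s .
\]
The last term vanishes because $Y-Z=M+\Lambda e_1$. By symmetrization under $-\mathrm{Id}$, every $c\in\Kc$ is the mean covariance of a law $\pi(c)$ with zero mean drift. Such laws form a compact set, so we can choose $c\mapsto\pi(c)$ Borel. Use $\pi(c_s)$ at $Y_s$ when $Y_s\notin\{Z_s,0\}$, and $\pi^0$ in all other cases. The occupation formula, applied to the coordinates of $Y-Z$ and of $Y$, shows that $c_s=0$ for a.e.\ $s$ with $Y_s\in\{Z_s,0\}$. So $X^0$ solves the problem without branching. It starts from $2\delta_0$, and $X_T^0\notin\Nc$ on $\{\Lambda_T>0\}$.

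\emph{Step 3: the branching.}
Consider the measure
\[
\mathfrak q_s(dx,k):=\int_Aq_k(a)\,\bar\alpha_s^0(x,da)\,X_s^0(dx),\qquad k\neq1 .
\]
Its total mass is at most $3\|\gamma\|_\infty$. Follow $X^0$ until the time $\tau$ at which the time integral of this mass reaches an independent standard exponential variable. Draw $(x,k)$ proportionally to $\mathfrak q_\tau$, and add $(k-1)\delta_x$. The result is a positive measure, since $\pi^0$ has no deaths and is used on all atoms of mass less than one.

After $\tau$, use $\pi^0$ everywhere. No mass moves, and whole particles are added at the birth rates prescribed by \eqref{eq:mp}. This pure birth process does not explode, by H1. The branching terms now have the compensator required in \eqref{eq:mp}, so we have built a relaxed control. Conditionally on $(X^0,\bar\alpha^0)$, the event $\{\tau>T\}$ has probability at least $e^{-3\|\gamma\|_\infty T}$. Hence $\P(X_T\notin\Nc)>0$.
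\end{proof}

\begin{example}
Let $b=\gamma=0$. If $A=[0,1]$ and $\sigma=a\,\mathrm{Id}$, then $\kappa_*(r)=1-1/d$ for small $r$. Particles can be split if and only if $d=1$.

Now let $d=2$, $p\ge0$, $A=[0,1/e]\times O(2)$, and
\[
\sigma(a,O)=\sqrt a\;O\,\mathrm{diag}\big(1,|\log a|^{-p/2}\big),\qquad\sigma(0,O)=0 .
\]
Every non-zero noise has full rank. Taking $a=r$ gives $\kappa_*(r)\le|\log r|^{-p}$ for small $r$. Conversely, in a mixture of trace at least $r$, the actions with $a\ge r/4$ carry at least half of the trace. Since $c\mapsto\tr c-\|c\|$ is concave, $\kappa_*(r)\ge\frac14|\log(r/4)|^{-p}$. Particles can therefore be split if and only if $p>1$.
\end{example}

\section{Conclusion}

The unlabelled martingale problem forces diffusing mass to come in unit atoms, but it does not always keep the remaining mass whole. In the isotropic homogeneous models of Theorem \ref{thm:class}, forks and collisions account for every failure of rigidity, and a Dini integral decides whether collisions can push. For general interacting models, Theorem \ref{thm:rigid} and Proposition \ref{prop:death} give conditions under which the state stays a counting measure. When rigidity fails, this has to be imposed as a constraint: otherwise the terminal cost $-\min(1,\dist(\cdot,\Nc))$ already separates the relaxed and strong values.

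We have not addressed the equality of the two values in rigid models. We also have no necessary and sufficient condition for anisotropic or inhomogeneous models in which H2 fails.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:decomp}}

Fix $\boldsymbol\varphi=(\varphi_1,\dots,\varphi_l)$ in $C_b^2$. Apply \eqref{eq:mp} with $F=\cos$ and $F=\sin$ to all linear combinations of the $\varphi_i$. By the characterization of semimartingale characteristics through complex exponentials \citep[Theorem II.2.42]{JS}, $\langle\boldsymbol\varphi,X\rangle$ is a semimartingale. Its jump compensator is the image of $q_{k,s}(x)X_s(dx)ds$ under $(x,k)\mapsto(k-1)\boldsymbol\varphi(x)$, restricted to non-zero values. Its drift and continuous bracket are those appearing in \eqref{eq:decomp}. The jump rate is locally bounded, so \eqref{eq:decomp} follows.

Take $\boldsymbol\varphi=(1,\varphi,\varphi^2)$, with $\varphi$ in a countable subset of $C_c^\infty$ that is dense in $C_0$. Every jump of $X$ is a jump of one of these vectors. At such a time, $j:=\langle1,\Delta X\rangle$ is therefore a non-zero integer with $j\geq-1$. The signed measure $\nu:=\Delta X/j$ has mass one and satisfies $\langle\varphi^2,\nu\rangle=\langle\varphi,\nu\rangle^2$ for all these $\varphi$. By approximation, $\nu(B)=\nu(B)^2$ for every Borel set $B$, so $\nu$ is a Dirac mass. There are finitely many jumps, since the total mass is c\`adl\`ag with integer jumps. Finally, the choice $\boldsymbol\varphi=(1,\arctan x_1,\dots,\arctan x_d)$ identifies the compensator of the triples $(s,x,k)$. \qed

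\subsection{Proof of Lemma \ref{lem:ito}}

If $\varrho$ is a Dirac mass, the claim is It\^o's formula applied to \eqref{eq:decomp}. The resulting martingales are bounded in $L^2$ uniformly in $y$. Integrating with respect to $\varrho$ therefore gives the drift formula for every $F\in\Dc$, with a continuous square-integrable martingale part. The class $\Dc$ is stable under products, by taking product measures. Applying the drift formula to $F_1F_2$ identifies the covariation density of $F_1(X)$ and $F_2(X)$ as $\langle(DF_1')^\top c_s\,DF_2',X_s\rangle$. A further application of It\^o's formula covers smooth functions of finitely many elements of $\Dc$. \qed

\end{document}
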